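# Orthogonal Random Features without Rotation Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal Random Features (ORF) lower the variance of kernel approximation by taking frequencies from a random rotation, which restricts them to radial kernels. We show that the variance reduction does not need this symmetry. We construct a single random $d\times d$ matrix whose entries can be passed through the quantile function of *any* symmetric law, giving unbiased features for the corresponding product kernel. We compute the leading term of the variance as $d\to\infty$. For the Gaussian kernel it is never larger than that of ORF, and it is smaller whenever the inputs differ appreciably in some coordinate. With $d$ frequencies, it is optimal on average among unbiased Fourier features, simultaneously for all product kernels with a common factor and all compound Poisson models of the input difference. The main ingredient is a square array of symbols that becomes an orthogonal matrix, off a small subspace, under every mean-zero assignment of numbers to the symbols.

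## 1 Introduction

Random Fourier Features (RFF) [2] replace a shift-invariant kernel by an inner product of explicit feature vectors. Write the kernel as $K(\mathbf z)=\mathbb E\cos(\mathbf w^T\mathbf z)$, where $\mathbf z=\mathbf x-\mathbf y\in\mathbb R^d$. A matrix $\mathbf W$ with rows $\mathbf w_1,\dots,\mathbf w_D$ gives the estimate

$$K_{\mathbf W}(\mathbf z)=\frac1D\sum_{i=1}^D\cos(\mathbf w_i^T\mathbf z).$$

It is unbiased when every row has the law of $\mathbf w$. Independent rows give variance $V(\mathbf z)/D$, where $V(\mathbf z)=\frac12(1+K(2\mathbf z))-K(\mathbf z)^2$.

Yu et al. [1] found that orthogonal rows do better. For the Gaussian kernel and $D\le d$, the variance becomes, to leading order,

$$\frac1D\Big(V(\mathbf z)-\frac{D-1}{d}\cdot\frac{\|\mathbf z\|^4e^{-\|\mathbf z\|^2}}2\Big).\tag{1}$$

Their paper closes by suggesting an extension to general shift-invariant kernels through Schoenberg's characterization. That route reaches only radial kernels. It misses two of the three examples of [2]: the Laplacian kernel $\prod_je^{-|z_j|}$ and the Cauchy kernel $\prod_j(1+z_j^2)^{-1}$. These are *product kernels*,

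$$K(\mathbf z)=\prod_{j=1}^d\kappa(z_j),\qquad \kappa(t)=\int\cos(tw)\,d\mu(w),$$

with $\mu$ a symmetric probability measure on $\mathbb R$. We ask whether they have an analogue of (1), and what the best one is. There are two obstacles.

- Rotating or orthogonalizing a sample from $\mu^{\otimes d}$ generally changes its law and creates bias.
- Orthogonality controls only linear functions of the entries of $\mathbf W$. The estimator involves $\cos(z_jw_{ij})$ and $\sin(z_jw_{ij})$, and $\mathbf z$ is not known in advance.

We overcome both with a matrix whose columns stay nearly orthogonal after an arbitrary centered even or odd function is applied to its entries. We call the method Universally Orthogonal Random Features (UORF). Section 3 states its variance, and Section 4 gives the construction. Section 5 compares it with RFF and ORF, and Section 6 proves a matching lower bound.

## 2 Related Works

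Orthogonal features have been extended to radial kernels [3] and their linear images [4], and refined by coupling the row norms [5]. Recent fast constructions also concern radial kernels [7]. Quasi-Monte Carlo features do apply to product kernels [8, 9], but their guarantees are for fixed $d$ and $D\to\infty$. We know of no earlier analogue of (1) for non-Gaussian product kernels when $D\le d$.

| Method | Kernels | Regime of proved gain over RFF |
|---|---|---|
| ORF and variants [1, 3–5] | Radial | Includes $D\le d$ |
| Quasi-Monte Carlo [8, 9] | Product | $d$ fixed, $D\to\infty$ |
| **UORF** | **Product** | **Includes $D\le d$; optimal on average at $D=d$** |

The closest ideas come from experimental design. Latin hypercube sampling removes the additive part of an integrand from the variance [10], and controlling column correlations also reduces a bilinear part [11]. Orthogonal Latin hypercubes [13, 14] make these correlations vanish for one prescribed scoring of the levels. Orthogonal arrays of strength two handle every scoring [12], but with $k$ levels they need $D\ge1+d(k-1)$ rows by Rao's bound [17]. We need $k\to\infty$ with $D=d$.

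Several of our tools are borrowed. Substituting a small design into an orthogonal array is the device of [14], and reordering a sample by ranks is due to Iman and Conover [15]. Cancellation through anticommuting matrices underlies classical orthogonal designs [16], whose entries are signed variables and which therefore handle odd scorings. The balance condition behind Theorem 2 is akin to that of Rao's arrays of type II [17], and its trace term is modeled on classical bent functions [18]. Averaging the error over a prior follows [6, 8].

## 3 Universally Orthogonal Random Features

Let $C_t(w)=\cos(tw)-\kappa(t)$ and $S_t(w)=\sin(tw)$. Their inner products in $L^2(\mu)$ are determined by the kernel:

$$\langle C_t,C_u\rangle=\frac{\kappa(t-u)+\kappa(t+u)}2-\kappa(t)\kappa(u),\qquad \langle S_t,S_u\rangle=\frac{\kappa(t-u)-\kappa(t+u)}2,$$

and $\langle C_t,S_u\rangle=0$. With $\kappa_j=\kappa(z_j)$, define the *gain*

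$$\Gamma(\mathbf z)=\sum_j\|C_{z_j}\|^2\prod_{r\ne j}\kappa_r^2+\sum_{j<l}\Big(\langle C_{z_j},C_{z_l}\rangle^2+\langle S_{z_j},S_{z_l}\rangle^2\Big)\prod_{r\ne j,l}\kappa_r^2.\tag{2}$$

Since $\|C_t\|^2+\|S_t\|^2=1-\kappa(t)^2$, Cauchy–Schwarz gives $0\le\Gamma\le1$.

Let $Q$ be the quantile function of $\mu$. UORF takes $\mathbf W$ to be the first $D$ rows of $Q(\mathbf U)$, where $Q$ acts entrywise and $\mathbf U$ is the matrix below. It does not depend on the kernel.

**Theorem 1.** *There are random matrices $\mathbf U\in(0,1)^{d\times d}$, one for each $d$, whose rows are exchangeable and uniform on $(0,1)^d$, such that the following hold as $d\to\infty$.*

*(a) If $f\in L^2(0,1)$ has mean zero and is even or odd about $1/2$, then for $j\ne l$,*

$$\mathbb E\Big(\sum_{i=1}^df(U_{ij})f(U_{il})\Big)^2=o(d).$$

*(b) For every symmetric $\mu$, the estimator $K_{\rm UORF}$ is unbiased, and for $D\le d$,*

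$$\operatorname{Var}K_{\rm UORF}(\mathbf z)=\frac1D\Big(V(\mathbf z)-\frac{D-1}d\big(\Gamma(\mathbf z)+o(1)\big)\Big).$$

*Fix $R$. If $\mu$ has finite variance, the $o(1)$ is uniform over $D$ and $\|\mathbf z\|\le R$. For arbitrary $\mu$, it is uniform over $D$ and those $\|\mathbf z\|\le R$ with at most $R$ nonzero coordinates.*

Independent rows would give $d\|f\|^4$ in (a). Exact orthogonality cannot be required in general: for $\kappa=\cos$, it would make $\mathbf W$ a Hadamard matrix of every order. When $D$ is a multiple of $d$, stacking independent copies gives variance $(V-\Gamma+o(1))/D$.

## 4 Arrays That Are Orthogonal under Every Substitution

Let $\Sigma=\{0,\dots,k-1\}$ carry the uniform probability measure. We consider arrays $\mathbf M$ whose entries are symbols from $\Sigma$ or blanks. For $f:\Sigma\to\mathbb R$, the matrix $f(\mathbf M)$ is formed entrywise, with $f(\text{blank})=0$.

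**Theorem 2.** *Let $k=2^m$, let $\ell\ge2k^2$ be coprime to $m$, and put $q=2^\ell$ and $n=q^2$. There are an $n\times n$ array $\mathbf M$ and an orthogonal projection $\mathbf\Pi$ of rank $q$ with the following properties. Every row and column of $\mathbf M$ contains $q$ blanks and $(n-q)/k$ copies of each symbol. For every mean-zero $f$,*

$$f(\mathbf M)f(\mathbf M)^T=n\|f\|^2(\mathbf I-\mathbf\Pi).$$

The proof needs one algebraic fact.

**Lemma 1** (Appendix A). *There are $\theta_1,\dots,\theta_m\in\mathbb F_q$, linearly independent over $\mathbb F_2$, with the following property. Put $\theta_a=\sum_ia_i\theta_i$. Then $1$ and the elements $(\theta_a/\theta_b)^{k-1}$, for ordered pairs of distinct nonzero $a,b\in\mathbb F_2^m$, are linearly independent over $\mathbb F_2$.*

*Proof of Theorem 2.* Identify $\Sigma$ with $\mathbb F_2^m$. By Lemma 1, there is an $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2^m$ such that $\varphi(1)=0$ and, for distinct nonzero $a,b$,

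$$a\cdot\varphi\big((\theta_a/\theta_b)^{k-1}\big)+b\cdot\varphi\big((\theta_b/\theta_a)^{k-1}\big)=1.\tag{3}$$

As $\gcd(m,\ell)=1$, the map $v\mapsto v^{k-1}$ permutes $\mathbb F_q$. Index rows by $(x,y)\in\mathbb F_q^2$ and columns by $(x',y')\in\mathbb F_q^2$. Leave the entry blank if $y=y'$. Otherwise write $u=y+y'=v^{k-1}$ and set

$$M_{(x,y),(x',y')}=\big(\operatorname{Tr}(\theta_iv(x+x'))\big)_{i=1}^m+\varphi(y/u),$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The first term is a surjective linear function of $x+x'$, which gives the symbol counts.

For $a\ne0$, let $\mathbf H_a$ be the image of $\mathbf M$ under $s\mapsto(-1)^{a\cdot s}$, and put $\chi=(-1)^{\operatorname{Tr}}$. Consider the entry of $\mathbf H_a\mathbf H_b^T$ at $(x_1,y_1),(x_2,y_2)$. For $y'\notin\{y_1,y_2\}$, write $u_i=y_i+y'=v_i^{k-1}$. The sum over $x'$ vanishes unless $\theta_av_1=\theta_bv_2$. If both equal $\xi$, that sum is

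$$q\,\chi\big(\xi(x_1+x_2)\big)\,(-1)^{a\cdot\varphi(y_1/u_1)+b\cdot\varphi(y_2/u_2)}.\tag{4}$$

If $a=b$, the condition forces $y_1=y_2$, and $\xi$ runs over $\mathbb F_q^*$. Hence $\mathbf H_a\mathbf H_a^T=n(\mathbf I-\mathbf\Pi)$, where $\mathbf\Pi$ averages over $x$.

If $a\ne b$, the condition reads $u_2/u_1=(\theta_a/\theta_b)^{k-1}\ne1$, and we also have $u_1+u_2=y_1+y_2$. There is no solution when $y_1=y_2$. Otherwise there is exactly one, and $u_1,u_2,\xi$ depend on the rows only through $y_1+y_2$. Exchanging the two rows therefore changes the exponent of $-1$ in (4) by

$$a\cdot\varphi(1+u_2/u_1)+b\cdot\varphi(1+u_1/u_2),$$

which is $1$ by (3). So $\mathbf H_a\mathbf H_b^T+\mathbf H_b\mathbf H_a^T=0$. Now expand $f(\mathbf M)=\sum_{a\ne0}\hat f(a)\mathbf H_a$ and apply Parseval's identity. ∎

**From the array to random frequencies.** Fix $k=2^m$ and let $d$ be large. Take the least $\ell\ge(\log d)^{1/3}$ coprime to $m$, and the corresponding $q,n,\mathbf M$. Put $\nu=\lfloor\log d/\log n\rfloor$, let $P$ be the least prime with $P\ge d^{1/\nu}$, and put $N=P^\nu$.

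We have $n\le d^{1/\nu}\le n^{1+1/\nu}$. The prime number theorem with its classical error term puts a prime in $[X,X+O(X/\log^3X)]$, so $P=d^{1/\nu}(1+O(1/\log d))$. Since $\nu\asymp(\log d)^{2/3}$, it follows that $P\ge n$, $N\ge d$, and

$$\Delta:=n^{-1/2}+\frac{P-n}n+\frac{P^2}N+\frac{N-d}d\longrightarrow0.$$

Pad $\mathbf M$ to size $P\times P$ with blank rows and columns. We build an $N\times N$ array with rows indexed by $(x_0,x)\in\mathbb F_P\times\mathbb F_P^{\nu-1}$. Its columns form $B=N/P$ blocks of $P$ positions, indexed by $b\in\mathbb F_P^{\nu-1}$. All random choices below are independent.

1. For each block $b$, choose a uniform bijection $\pi_b$ from $\mathbb F_P$ to the rows of $\mathbf M$. In this block, row $(x_0,x)$ gets the *label* $\rho=\pi_b(x_0+b\cdot x)$.
2. For each row and block, draw a uniform symbol at each position. Keep those at the blanks of row $\rho$ of $\mathbf M$. Sort the others, if any, into consecutive groups $0,\dots,k-1$ of size $g=(n-q)/k$. Place group $s$, in random order, at the positions where row $\rho$ has symbol $s$.
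3. Permute the $N$ rows and the $N$ columns uniformly. Call the result $(\sigma_{ij})$.
4. Draw $U_{ij}$ uniformly from $(\sigma_{ij}/k,(\sigma_{ij}+1)/k)$. Reflect each column by $u\mapsto1-u$ with probability $1/2$. Keep the top left $d\times d$ corner.

After Step 2, each row is a rearrangement of independent uniform symbols. Step 3 puts these in uniformly random order, so every row of $\mathbf U$ is exactly uniform on the cube.

The variance depends on the joint law of two rows. Put $Y_j=(\sigma_{1j},\sigma_{2j})$. A symmetric mean-zero function on $\Sigma^2$ decomposes as $G(s,s')=a(s)+a(s')+G^\circ(s,s')$, where $a$ has mean zero and $G^\circ$ has mean zero in each variable. Let $\operatorname{tr}G^\circ=\frac1k\sum_sG^\circ(s,s)$.

**Lemma 2** (Appendix B). *Let $G_1,\dots,G_r$ be real symmetric mean-zero functions on $\Sigma^2$, bounded in absolute value by $1$. With implied constants depending only on $k$,*

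$$N\,\mathbb E\prod_{j=1}^rG_j(Y_j)=O(3^r\Delta)-\begin{cases}\operatorname{tr}G_1^\circ,&r=1,\\ \langle G_1^\circ,G_2^\circ\rangle,&r=2,\\0,&3\le r\le N.\end{cases}$$

*Proof of Theorem 1.* The rows have law $\mu^{\otimes d}$ and are exchangeable. So the estimator is unbiased, and its variance is $(V+(D-1)\mathrm{Cov})/D$, where $\mathrm{Cov}$ is the covariance of $\cos(\mathbf w_1^T\mathbf z)$ and $\cos(\mathbf w_2^T\mathbf z)$.

First keep $k$ fixed. Let $\bar C_j,\bar S_j:\Sigma\to\mathbb R$ be the averages of $C_{z_j}\circ Q$ and $S_{z_j}\circ Q$ over the $k$ cells of $(0,1)$. They have mean zero, and $\bar C_j\perp\bar S_l$ by parity. Let $\Gamma_k\in[0,1]$ be (2) with $\bar C_j,\bar S_j$ in place of $C_{z_j},S_{z_j}$.

Given $\sigma$ and the reflection signs $\varepsilon_j$, the entries of $\mathbf W$ are independent, and $e^{\mathrm iz_jw_{ij}}$ has mean $\kappa_j+\bar C_j(\sigma_{ij})+\mathrm i\varepsilon_j\bar S_j(\sigma_{ij})$. Averaging over the signs gives

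$$\mathbb E\cos\big((\mathbf w_1\mp\mathbf w_2)^T\mathbf z\big)=\mathbb E\prod_{j=1}^d\big(\kappa_j^2+G_j^\pm(Y_j)\big),\tag{5}$$

where

$$G_j^\pm=\kappa_j(\bar C_j\otimes1+1\otimes\bar C_j)+\bar C_j\otimes\bar C_j\pm\bar S_j\otimes\bar S_j.$$

Put $\eta_j=1-|\kappa_j|$ and $L(\mathbf z)=\sum_j\eta_j$. Since $|\kappa_j+\bar C_j|\le1$ and $\bar C_j$ has mean zero, $|\bar C_j|\le k\eta_j$. Also $\bar C_j^2+\bar S_j^2\le k(1-\kappa_j^2)\le2k\eta_j$ pointwise. Thus $|G_j^\pm|\le4k\eta_j$.

Expand the product in (5) and apply Lemma 2 to each nonconstant term, using exchangeability of the columns. The errors add up to $O(\Delta/N)\prod_j(1+12k\eta_j)$. The main terms involve

$$\operatorname{tr}(G_j^\pm)^\circ=\|\bar C_j\|^2\pm\|\bar S_j\|^2,\qquad\langle(G_j^\pm)^\circ,(G_l^\pm)^\circ\rangle=\langle\bar C_j,\bar C_l\rangle^2+\langle\bar S_j,\bar S_l\rangle^2.$$

Average the two signs in (5), subtract $K(\mathbf z)^2$, and use $d/N=1-O(\Delta)$. We obtain

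$$\big|d\cdot\mathrm{Cov}+\Gamma_k(\mathbf z)\big|\le A_k\Delta\,e^{12kL(\mathbf z)}\tag{6}$$

for all $\mu$ and $\mathbf z$. Here $A_k\ge1$ depends only on $k$, and we take it to exceed the constant in Lemma 2.

Now let $k=k(d)\to\infty$ so slowly that the construction and its estimates apply and

$$A_k\Delta\le\exp(-e^{13k}).\tag{7}$$

This choice does not involve $\mu$. For the finitely many remaining $d$, use independent rows. In both cases of (b), $L(\mathbf z)$ is bounded: by $\mu_2R^2/2$, where $\mu_2$ is the variance of $\mu$, or by $R$. So the right side of (6) tends to zero.

It remains to show that $\Gamma_k-\Gamma\to0$ uniformly. Cell averaging converges to the identity uniformly on compact subsets of $L^2(0,1)$. The set $\{C_t,S_t:|t|\le R\}$ is compact, which settles the sparse case.

If $\mu_2<\infty$, dominated convergence extends $C_t/t$ and $S_t/t$ continuously to $t=0$ in $L^2$. Hence averaging changes each inner product in (2) by at most $\epsilon_k|z_jz_l|$, where $\epsilon_k\to0$. Each is at most $\mu_2|z_jz_l|$ in absolute value, before and after averaging. Therefore $|\Gamma_k-\Gamma|\le\epsilon_k(R^2+2\mu_2R^4)$, which proves (b).

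For (a), let $\bar f$ be the cell average of $f$ and $G=\bar f\otimes\bar f$, so $|G|\le k\|f\|^2$. By Lemma 2 and (7), the expectation equals

$$d\|f\|^4+d(d-1)\,\mathbb E\,G(Y_1)G(Y_2)=d\big(\|f\|^4-\|\bar f\|^4+o(1)\big)=o(d).\qquad∎$$

## 5 Comparison with RFF and ORF

**Gaussian kernel.** This kernel is both radial and a product, so both methods apply.

**Corollary 1.** *For $K(\mathbf z)=e^{-\|\mathbf z\|^2/2}$, uniformly over $D\le d$ and $\|\mathbf z\|\le R$,*

$$\operatorname{Var}K_{\rm ORF}-\operatorname{Var}K_{\rm UORF}\ge\frac{D-1}{Dd}\Big(\frac{e^{-\|\mathbf z\|^2}\|\mathbf z\|_4^8}{24}-o(1)\Big).$$

*Proof.* We need (1) as a two-sided estimate. Under ORF, $\mathbf w_1\pm\mathbf w_2$ is rotation invariant and its squared norm has law $\chi^2_{2d}$. Comparing its moments with those of a standard Gaussian vector gives

$$\mathbb E\cos\big((\mathbf w_1\pm\mathbf w_2)^T\mathbf z\big)=\sum_{r\ge0}\frac{(-\|\mathbf z\|^2)^r}{r!}\prod_{i=0}^{r-1}\frac{d+i}{d+2i}=e^{-\|\mathbf z\|^2}\Big(1-\frac{\|\mathbf z\|^4}{2d}\Big)+O_R(d^{-2}),$$

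since the product is $1-r(r-1)/(2d)+O(r^4/d^2)$. On the other hand, (2) becomes

$$e^{\|\mathbf z\|^2}\Gamma(\mathbf z)=\sum_j(\cosh z_j^2-1)+\sum_{j<l}\big(\sinh^2(z_jz_l)+(\cosh(z_jz_l)-1)^2\big).$$

By the Taylor series, this is at least $\|\mathbf z\|^4/2+\|\mathbf z\|_4^8/24$. ∎

For example, take $D=d$ and a fixed $t\ne0$. If $\mathbf z=t\mathbf e_j$ or $\mathbf z=t(\mathbf e_j\pm\mathbf e_l)$, then $\Gamma=V$. So UORF has variance $o(1/d)$, while ORF has variance of order $1/d$.

**Smooth product kernels.** The main feature of (1) is that at $D=d$ the variance ratio to RFF tends to zero for nearby points. This persists for the Cauchy kernel, the sinc kernel and many others.

**Corollary 2.** *Suppose that $\mu$ has a finite sixth moment and $|w|$ is not almost surely constant. Then $(V-\Gamma)/V=O(\|\mathbf z\|^4)$ as $\|\mathbf z\|\to0$, uniformly in $d$.*

*Proof.* Expanding $\operatorname{Re}\prod_j(\kappa_j+C_{z_j}+\mathrm iS_{z_j})$ into orthogonal terms gives

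$$V=\sum_{I,J}\prod_{j\in I}\|C_{z_j}\|^2\prod_{j\in J}\|S_{z_j}\|^2\prod_{j\notin I\cup J}\kappa_j^2.$$

The sum is over disjoint $I,J$, not both empty, with $|J|$ even. For small $t$ we have $\|C_t\|^2\asymp t^4$ and $S_t=tw+O(|t|^3)$ in $L^2$. So the terms with $(|I|,|J|)=(1,0)$ or $(0,2)$ have total size $\asymp\|\mathbf z\|^4$, and the rest total $O(\|\mathbf z\|^8)$.

Subtracting $\Gamma$ removes the terms of the first type. It reduces those of the second type to Gram determinants of $S_{z_j},S_{z_l}$, which are $O(z_j^2z_l^2(z_j^2+z_l^2)^2)$. ∎

**Laplacian kernel.** Here $\mu$ is the Cauchy law, and Theorem 1 applies to sparse differences with

$$\Gamma(\mathbf z)=\frac{e^{-2\|\mathbf z\|_1}}2\Big(\sum_j(e^{2|z_j|}-1)+\sum_{j<l}\big(e^{2\min(|z_j|,|z_l|)}-1\big)^2\Big).$$

We do not claim this gain for dense differences. Since $\Gamma_k\ge0$ and $L(\mathbf z)\le\|\mathbf z\|_1$, (6) still shows that UORF is no worse than RFF, to leading order, on every $\ell_1$ ball.

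## 6 Optimality of the Variance Reduction

A scheme can be tuned to one known $\mathbf z$, so we compare schemes on a random difference. Let $\Lambda$ be any finite symmetric measure on $\mathbb R$. Let the coordinates of $\mathbf z$ be independent compound Poisson variables with jump measure $\Lambda/d$. Thus the two inputs differ by a Poisson number of jumps, of arbitrary symmetric law, in random coordinates.

**Theorem 3** (Appendix C). *Fix any symmetric $\mu$ and any such $\Lambda$. Let $\mathbf W$ be a random $d\times d$ matrix, independent of $\mathbf z$, for which $K_{\mathbf W}$ is unbiased at every point. Then*

$$d\,\mathbb E_{\mathbf z}\operatorname{Var}K_{\mathbf W}(\mathbf z)\ge\mathbb E_{\mathbf z}\big[V(\mathbf z)-\Gamma(\mathbf z)\big]-o(1),$$

*where the $o(1)$ does not depend on $\mathbf W$. UORF attains equality up to $o(1)$.*

The competitor may depend on both $\mu$ and $\Lambda$, while $\mathbf U$ depends on neither. By the computation in Corollary 1, ORF is strictly suboptimal for the Gaussian kernel whenever $\Lambda$ has mass off the origin.

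## 7 Conclusions

The variance reduction of orthogonal features extends to product kernels, and one random matrix achieves the optimal average reduction for all of them. The optimum exceeds what ordinary orthogonality gives, even for the Gaussian kernel.

These results are asymptotic. The alphabet size grows very slowly with $d$, and we make no claim about performance at practical dimensions. Like ORF, the map costs $O(Dd)$ operations to apply. Smaller arrays in Theorem 2, and a fast unbiased version, remain open.

## Appendix A: Proof of Lemma 1

We first work in $\mathbb F_2[X_1,\dots,X_m]$, with $X_a=\sum_ia_iX_i$ for $a\ne0$. Since $k-1=\sum_{r<m}2^r$,

$$X_a^{k-1}=\prod_{r=0}^{m-1}\sum_ia_iX_i^{2^r}=\sum_{\tau}\prod_{r=0}^{m-1}X_{\tau(r)}^{2^r},$$

where $\tau$ ranges over maps from $\{0,\dots,m-1\}$ into the support of $a$. Distinct maps give distinct monomials.

Given a nonempty set of nonzero vectors $a$, choose one with maximal support, and a map $\tau$ onto that support. The resulting monomial occurs for no other member of the set. Hence the polynomials $X_a^{k-1}$ are linearly independent.

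Now suppose that

$$c_0+\sum_b\frac{R_b}{X_b^{k-1}}=0,\qquad R_b=\sum_{a\ne b}c_{ab}X_a^{k-1},$$

with coefficients in $\mathbb F_2$. The $X_b$ are pairwise coprime, so clearing denominators shows that $X_b^{k-1}$ divides $R_b$. By degree, $R_b$ is a scalar multiple of $X_b^{k-1}$. The independence just proved gives $c_{ab}=0$ for all $a\ne b$, and then $c_0=0$.

Thus each nontrivial combination, multiplied by $\prod_bX_b^{k-1}$, is a nonzero polynomial of degree $(k-1)^2$. There are fewer than $2^{k^2}$ such combinations. The product of all these polynomials and all the $X_a$ is nonzero, and its degree is less than $k^22^{k^2}\le q$. It therefore does not vanish at some $(\theta_1,\dots,\theta_m)\in\mathbb F_q^m$, and this point has the required properties. ∎

## Appendix B: Proof of Lemma 2

Implied constants depend only on $k$, and $d$ is large enough that $\Delta\le1$.

### B.1 One block

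**Lemma 3.** *Let $\tau\in\Sigma^P$ be the output of Step 2 with label $\rho$. To each mean-zero $u$ with $\|u\|\le1$ there corresponds a mean-zero $\tilde u=u+O(n^{-1/2})$ on $\Sigma$ such that, for positions $c\ne c'$ and any two such functions $u,v$,*

$$\mathbb E\,u(\tau_c)=\tilde u(M_{\rho c}),\qquad\mathbb E\,u(\tau_c)v(\tau_{c'})=\tilde u(M_{\rho c})\tilde v(M_{\rho c'})+O(1/n).$$

*Proof.* A symbol at a blank position is uniform and independent of the others, so we need only treat nonblank positions. Let $Z_s(u)$ be the average of $u$ over group $s$, and set $\tilde u(s)=\mathbb EZ_s(u)$. This gives the first identity. The average of $Z_s(u)$ over $s$ is a sample mean, so $\tilde u$ has mean zero.

Let $F_s$ count the sorted draws that are less than $s$. It is binomial, with mean $sg$ and variance at most $n$. At most $|F_s-sg|+|F_{s+1}-(s+1)g|$ members of group $s$ differ from $s$. Hence $Z_s(u)=u(s)+O(n^{-1/2})$ in $L^2$.

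Let $s=M_{\rho c}$ and $s'=M_{\rho c'}$. Given the sample, $u(\tau_c)v(\tau_{c'})$ has mean $Z_s(u)Z_{s'}(v)+O(1/g)$. By Cauchy–Schwarz, the covariance of $Z_s(u)$ and $Z_{s'}(v)$ is $O(1/n)$. ∎

Every column of $\mathbf M$ contains all symbols equally often. So Lemma 3 shows that $\tau_c$ is exactly uniform when $\rho$ is uniform.

Define $T_{cc'}(u,v)=\mathbb E\,u(\tau_c)v(\tau_{c'})$ with $\rho$ uniform. For mean-zero unit vectors $u,v$ and uniformly random distinct positions $c,c'$, we claim that

$$\mathbb E\,T_{cc'}(u,v)=0,\qquad P\,\mathbb E\,T_{cc'}(u,v)^2=1-\langle u,v\rangle^2+O(\Delta).\tag{8}$$

The first identity holds because $\tau$ is a rearrangement of independent uniform symbols. For the second, put $\mathbf A=\tilde u(\mathbf M)^T\tilde v(\mathbf M)$, so that $T_{cc'}=A_{cc'}/P+O(1/n)$. Theorem 2 gives

$$\|\mathbf A\|_F^2=\operatorname{tr}\big(\tilde u(\mathbf M)\tilde u(\mathbf M)^T\tilde v(\mathbf M)\tilde v(\mathbf M)^T\big)=n^2(n-q)\|\tilde u\|^2\|\tilde v\|^2.$$

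The diagonal of $\mathbf A$ has $n$ entries equal to $(n-q)\langle\tilde u,\tilde v\rangle$, and the rest are zero. Subtracting their squares and dividing by $P^3(P-1)$, we get

$$\mathbb E(A_{cc'}/P)^2=\frac{1-\langle u,v\rangle^2+O(\Delta)}P.$$

The $O(1/n)$ term changes this by $O(n^{-3/2})=O(\Delta/P)$, which proves (8).

### B.2 Agreement of labels

Rows 1 and 2 of $\sigma$ come from a uniform pair of distinct indices $(x_0,x),(x_0',x')$. With probability $(P-1)/(N-1)$ we have $x=x'$, and their labels agree in no block. Otherwise they agree in exactly $B/P$ blocks.

Put $p=1/P$ and $X_b=\mathbf 1\{\text{labels agree in block }b\}-p$. Let $m_i=\mathbb E\,X_{b_1}\cdots X_{b_i}$ for uniformly random distinct blocks, with $m_0=1$. Then

$$m_1=-\frac{1-p}{N-1},\qquad m_2=-\frac{(1-p)^2}{N-1},\qquad m_i=O(i^2\Delta/N)\quad(i\ge3).\tag{9}$$

To see this, let $m_i'$ be the same moment conditioned on $x\ne x'$. In that case $\sum_bX_b=0$, so $m_1'=0$. Multiply $\sum_bX_b=0$ by $X_{b_1}\cdots X_{b_{i-1}}$ and use $X_b^2=(1-2p)X_b+p(1-p)$. This gives

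$$(B-i+1)m_i'=-(i-1)\big((1-2p)m_{i-1}'+p(1-p)m_{i-2}'\big).$$

So $m_2'=-p(1-p)/(B-1)$. For $2\le i\le B/2$ we get $|m_i'|\le(2i/B)\max(|m_{i-1}'|,|m_{i-2}'|)$. Applying this twice yields $|m_i'|\le(2i/B)^2$ for $i\ge3$, and that bound is trivial for $i>B/2$. The case $x=x'$ contributes $(-p)^i(P-1)/(N-1)$ to $m_i$, and (9) follows.

### B.3 Combining the blocks

Columns $1,\dots,r$ of $\sigma$ come from $r$ uniformly random distinct columns. Condition on their *pattern*: the partition of $\{1,\dots,r\}$ into classes that share a block, together with their positions inside the blocks. The classes then occupy uniformly random distinct blocks.

For a class $J$, let $g_J(\rho,\rho')$ be the mean of $\prod_{j\in J}G_j(Y_j)$ when the two rows have labels $\rho,\rho'$ in its block. Let $\gamma_J$ be the average of $g_J$ over all pairs of labels. Let $\delta_J$ be its average over equal labels minus its average over unequal labels. Then $|\gamma_J|\le1$ and $|\delta_J|\le2$.

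Averaging over $\pi_b$ turns the factor of a class $J$ in block $b$ into $\gamma_J+X_b\delta_J$. The bijections are independent, so

$$\mathbb E\Big[\prod_jG_j(Y_j)\,\Big|\,\text{pattern}\Big]=\sum_{\mathcal T}m_{|\mathcal T|}\prod_{J\in\mathcal T}\delta_J\prod_{J\notin\mathcal T}\gamma_J,\tag{10}$$

where $\mathcal T$ ranges over sets of classes.

Diagonalize $G_j^\circ=\sum_\alpha\lambda_{j\alpha}\,u_{j\alpha}\otimes u_{j\alpha}$, with orthonormal mean-zero $u_{j\alpha}$ and $|\lambda_{j\alpha}|\le1$. For a singleton $J=\{j\}$ at position $c$, uniformity of $\tau_c$ gives $\gamma_J=0$, and Lemma 3 gives

$$(1-p)\delta_J=\sum_\alpha\lambda_{j\alpha}\cdot\frac1P\sum_\rho\tilde u_{j\alpha}(M_{\rho c})^2.$$

This equals $\operatorname{tr}G_j^\circ+O(\Delta)$ unless $c$ is a padding column, which has probability at most $\Delta$.

**Case $r=1$.** The claim follows at once from (9) and (10).

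**Case $r=2$.** Patterns with two singletons contribute $-\operatorname{tr}G_1^\circ\operatorname{tr}G_2^\circ+O(\Delta)$ to $N\,\mathbb E\,G_1(Y_1)G_2(Y_2)$.

With probability $(P-1)/(N-1)$ there is a single class $J$, at positions $c\ne c'$, and (10) equals $\gamma_J+O(1/N)$. A term $u\otimes u'$ of $G_1$ and a term $v\otimes v'$ of $G_2$ contribute $T_{cc'}(u,v)T_{cc'}(u',v')$ to $\gamma_J$. Since $T_{cc'}(u,1)=T_{cc'}(1,u)=0$ for mean-zero $u$,

$$\gamma_J=2T_{cc'}(a_1,a_2)+\sum_{\alpha,\beta}\lambda_{1\alpha}\lambda_{2\beta}\,T_{cc'}(u_{1\alpha},u_{2\beta})^2,$$

where $a_j$ is the additive part of $G_j$. By (8),

$$P\,\mathbb E\gamma_J=\operatorname{tr}G_1^\circ\operatorname{tr}G_2^\circ-\langle G_1^\circ,G_2^\circ\rangle+O(\Delta).$$

When the two contributions are added, the products of traces cancel and the claim follows.

**Case $r\ge3$.** A term of (10) vanishes unless $\mathcal T$ contains every singleton. When the columns are revealed in order, each falls in an already occupied block with conditional probability at most $rP/N$. There are three possibilities.

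- If there are $r$ classes, (10) is at most $2^r|m_r|=O(2^rr^2\Delta/N)$ in absolute value.
- There are $r-1$ classes with probability at most $r^2P/N$. At least one is a singleton, so (10) is $O(2^rr^2/N)$.
- There are at most $r-2$ classes with probability at most $r^4P^2/N^2$, and the product is bounded by $1$.

Since $P^2/N\le\Delta$, the total is $O(2^rr^4\Delta/N)=O(3^r\Delta/N)$. ∎

## Appendix C: Proof of Theorem 3

Permuting the rows at random and giving them independent random signs does not change the estimator. Afterwards the rows are exchangeable, and unbiasedness says that each has characteristic function $K$, hence law $\mu^{\otimes d}$. So $d\operatorname{Var}K_{\mathbf W}=V+(d-1)\mathrm{Cov}$. Define

$$\beta=\int(1-\kappa^2)\,d\Lambda,\qquad h=\int\kappa(t)C_t\,d\Lambda(t),\qquad a=\int\|C_t\|^2d\Lambda(t),$$

$$v=\iint\big(\langle C_t,C_u\rangle^2+\langle S_t,S_u\rangle^2\big)\,d\Lambda(t)\,d\Lambda(u).$$

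**The average gain.** Off the origin, the law of $z_j$ is $\Lambda/d$ up to $O(d^{-2})$ in total variation. Since $C_0=S_0=0$ and $\kappa(0)=1$, independence of the coordinates in (2) gives

$$\mathbb E_{\mathbf z}\Gamma(\mathbf z)\to e^{-\beta}(a+v/2).\tag{11}$$

**The squared mean.** Put $\psi(x)=\int(1-\cos tx)\,d\Lambda(t)$. This is a bounded function, and $\mathbb E_{\mathbf z}\cos(\mathbf x^T\mathbf z)=\exp(-\frac1d\sum_j\psi(x_j))$. For independent $\omega,\omega'\sim\mu$, we have the orthogonal decomposition

$$\psi(\omega-\omega')=\beta-h(\omega)-h(\omega')-\int\big(C_t(\omega)C_t(\omega')+S_t(\omega)S_t(\omega')\big)\,d\Lambda(t).$$

So $\psi(\omega-\omega')$ has mean $\beta$ and variance $2\|h\|^2+v$. It follows that

$$\mathbb E_{\mathbf z}K(\mathbf z)^2=\big(\mathbb E\,e^{-\psi(\omega-\omega')/d}\big)^d=e^{-\beta}\Big(1+\frac{\|h\|^2+v/2}d+O(d^{-2})\Big).\tag{12}$$

**The cross moments.** Put

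$$y_i=\exp\Big(\frac1d\sum_jh(w_{ij})\Big),\qquad\Psi_{ii'}=\frac1d\sum_j\int C_t(w_{ij})C_t(w_{i'j})\,d\Lambda(t).$$

Write a product of two cosines as the average of the cosines of the sum and the difference. Convexity of the exponential then gives

$$\begin{aligned}\mathbb E_{\mathbf z}\cos(\mathbf w_i^T\mathbf z)\cos(\mathbf w_{i'}^T\mathbf z)&\ge\exp\Big(-\frac1d\sum_j\int(1-\cos tw_{ij}\cos tw_{i'j})\,d\Lambda(t)\Big)\\&=e^{-\beta}y_iy_{i'}e^{\Psi_{ii'}}\ \ge\ e^{-\beta}y_iy_{i'}(1+\Psi_{ii'}).\end{aligned}$$

The matrix $\Psi$ is positive semidefinite. As in the proof of the Plotkin bound, we use this to write

$$\sum_{i\ne i'}y_iy_{i'}(1+\Psi_{ii'})\ge\Big(\sum_iy_i\Big)^2-\sum_iy_i^2(1+\Psi_{ii}).$$

The expectation of the right side can be bounded using the law of one row alone. As $h$ is bounded and has mean zero,

$$\mathbb E\Big(\sum_iy_i\Big)^2\ge d^2(\mathbb Ey_1)^2=d^2+d\|h\|^2+O(1).$$

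The law of large numbers gives $\mathbb E\,y_1^2(1+\Psi_{11})\to1+a$. Therefore

$$\mathbb E_{\mathbf z}\mathbb E\cos(\mathbf w_1^T\mathbf z)\cos(\mathbf w_2^T\mathbf z)\ge e^{-\beta}\Big(1+\frac{\|h\|^2-a-o(1)}d\Big).$$

Subtracting (12) yields $(d-1)\,\mathbb E_{\mathbf z}\mathrm{Cov}\ge-e^{-\beta}(a+v/2)-o(1)$. Together with (11), this proves the lower bound.

**Attainment.** The quantity $L(\mathbf z)$ is at most the number of jumps, which is Poisson with mean $\lambda=\Lambda(\mathbb R)$. By (7), the right side of (6) has expectation at most $\exp(\lambda e^{12k}-e^{13k})$, which tends to zero.

As $R\to\infty$, the probability that $\mathbf z$ has norm at most $R$ and at most $R$ nonzero coordinates tends to one, uniformly in $d$. On that event $\Gamma_k-\Gamma\to0$ uniformly, and $|\Gamma_k-\Gamma|\le1$ always. Hence UORF satisfies $d\,\mathbb E_{\mathbf z}\mathrm{Cov}=-\mathbb E_{\mathbf z}\Gamma+o(1)$. ∎
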